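\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[Selection by slack constraints]{On selection of normalized Nash equilibria \\ by slack constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nondegenerate normalized Nash equilibria of games with shared constraints are locally unique. We ask which of them can be made globally unique by one additional shared constraint that is slack at the equilibrium, and hence has price zero. For analytic convex games with at least three variables and nondegenerate equilibria we give a complete answer. It depends on whether Rosen's pseudogradient, viewed as a $1$-form, is integrable. If it is not, a concave constraint can select an equilibrium if and only if its index is $+1$, whereas a general smooth constraint can select any nonempty set of equilibria. If it is, an equilibrium can be selected if and only if its reduced Jacobian is positive definite. In the nonconvex $C^2$-setting, an ellipsoid selects every equilibrium of index $+1$ with a nonsymmetric reduced Jacobian.
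\end{abstract}

\maketitle

\section{Introduction}

We study generalized Nash equilibrium problems (GNEP) with shared constraints, see \cite{fk} for a survey. Their Nash equilibria typically form continua. Rosen \cite{rosen} therefore fixed the ratios of the players' multipliers by means of weights $r$, and proved that the resulting normalized Nash equilibrium is unique under a monotonicity assumption. Shikhman \cite{shikhman} introduced nondegeneracy of normalized equilibria, and showed that it is generic and implies local uniqueness. He also gave a convex game with three nondegenerate normalized equilibria for the same weights. So a selection problem remains after the weights have been fixed, for instance by a fairness criterion as in \cite{hall}.

A regulator who can impose shared constraints has an obvious instrument for this problem. She may forbid all strategy profiles outside a neighborhood of the equilibrium she prefers. The new constraint is slack there, so neither the equilibrium nor its multipliers change. However, new equilibria tend to appear where the constraint binds. Our question is when this can be avoided: \emph{which locally unique normalized equilibria can be made globally unique by a slack shared constraint?}

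The answer involves the matrix $A$ from the nondegeneracy condition of \cite{shikhman}, the index $\operatorname{sign}\det A$, and the $1$-form $\omega$ given by the pseudogradient. A concave constraint can only select equilibria of index $+1$, see Theorem \ref{thm:index}. If $\omega$ is analytic and $\omega\wedge d\omega\equiv0$, then $A$ must even be positive definite, see Theorem \ref{thm:int}. Our main results say that there are no other obstructions. For nonsymmetric $A$ of index $+1$ an ellipsoid does the job, see Theorem \ref{thm:ell}. If $\omega\wedge d\omega\neq0$ on a dense set, every equilibrium of index $+1$ is selected by a concave constraint, see Theorem \ref{thm:concave}. Without concavity even the index becomes irrelevant, and every finite set of nondegenerate equilibria can be selected, see Theorem \ref{thm:any}. Corollary \ref{cor:main} states the resulting classification.

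The closest earlier work concerns sustainable equilibria of finite games. Hofbauer \cite{hofbauer}, following Myerson, conjectured that a regular equilibrium has index $+1$ if and only if it can be made unique by adding or deleting inferior replies. This was proved for two players by von Schemde and von Stengel \cite{schemde}, and in general by Govindan, Laraki and Pahl \cite{glp}. Those proofs enlarge the game and choose the payoffs of the new strategies. We may only remove profiles and cannot choose any payoffs. The method and the answer are accordingly different. A related line of work concerns dynamics. Hofbauer \cite{hofbauer} observed that potential games have equilibria of index $+1$ which no natural dynamics stabilizes. Du \cite{du} showed that equilibria of index $+1$ in generic symmetric two-player games can be stabilized, and Mahesh et al.\ \cite{mahesh} change the stability of equilibria by changing the metric of gradient play. To our knowledge, selection by slack constraints has not been considered before.

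Section \ref{sec:slack} introduces selection and derives the two obstructions. Section \ref{sec:ell} deals with ellipsoids, and Section \ref{sec:ni} with nonintegrable games.

We write $Dh$ for the derivative of $h$ as a row vector, $\nabla h$ for its transpose, and $|\cdot|$ for the Euclidean norm. Smooth means $C^\infty$. Positive definite matrices are understood to be symmetric. The Clarke gradient of a locally Lipschitz function $h$ is $\partial h$, see \cite{clarke}.

\section{Slack constraints}
\label{sec:slack}

There are $N\geq2$ players. Player $\nu$ minimizes $f^\nu(x^\nu,x^{-\nu})$ over $x^\nu\in\R^{n_\nu}$, subject to finitely many individual constraints $g^\nu_j(x^\nu)\geq0$ and shared constraints $G_j(x)\geq0$. All functions are at least $C^2$. We put $n=\sum_\nu n_\nu$, list all constraints as $c_j(x)\geq0$, and denote the set they define by $X\subset\R^n$. The following assumptions are made only where stated:
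\begin{itemize}
\item[(C1)] each $f^\nu$ is convex in $x^\nu$,
\item[(C2)] each $c_j$ is concave.
\end{itemize}
We fix weights $r=(r^1,\ldots,r^N)>0$. The pseudogradient and its $1$-form are
\[
F(x)=\left(r^\nu\nabla_{x^\nu}f^\nu(x)\right)_{\nu=1}^N,\qquad \omega(x)v=F(x)^Tv .
\]
A point $x\in X$ is a \emph{normalized KKT-point}, or KKT-point for short, if
\[
F(x)=\sum_j\lambda_j\nabla c_j(x),\qquad \lambda_j\geq0,\qquad\lambda_jc_j(x)=0 .
\]
A \emph{normalized Nash equilibrium} is a KKT-point at which every player's problem is solved. Under (C1) and (C2) the two notions coincide. We say that MFCQ holds at $x$ if some $v$ satisfies $Dc_j(x)v>0$ for all active $j$. Under (C2), MFCQ holds on all of $X$ if and only if there is a Slater point. In that case the KKT-points are the solutions $x\in X$ of the variational inequality $\omega(x)(x'-x)\geq0$, $x'\in X$.

\begin{definition}[Nondegeneracy, \cite{shikhman}, and index]
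Let $\bar x$ be a KKT-point with active constraints $c_1,\ldots,c_m$ and multipliers $\bar\lambda$. Let $C$ be the matrix with rows $Dc_1(\bar x),\ldots,Dc_m(\bar x)$, and let the columns of $V$ be a basis of $\ker C$. The point $\bar x$ is \emph{nondegenerate} if $C$ has rank $m$, all $\bar\lambda_1,\ldots,\bar\lambda_m$ are positive, and the \emph{reduced Jacobian}
\[
A=V^T\Big(DF(\bar x)-\sum_{j=1}^m\bar\lambda_jD^2c_j(\bar x)\Big)V
\]
is nonsingular. Its \emph{index} is $\operatorname{sign}\det A$.
\end{definition}

The order of $A$ is $d=n-m$. For $d=0$ we regard $A$ as positive definite. A change of $V$ replaces $A$ by a congruent matrix. If we restrict $\omega$ to the manifold $\{c_1=\dots=c_m=0\}$ and write it as $b(u)^Tdu$ in local coordinates centered at $\bar x$, then $b(0)=0$ and $Db(0)$ is a reduced Jacobian. Thus KKT-points, nondegeneracy and the index depend only on $\omega$ and the constraints, and they are invariant under changes of coordinates. Nondegenerate KKT-points are locally unique by \cite[Theorem 3.6]{shikhman}.

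For $H\in C^2(\R^n)$, the \emph{extended game} has the additional shared constraint $H\geq0$. Its feasible set is $X_H=X\cap\{H\geq0\}$.

\begin{definition}[Selection]
Let $S$ be a nonempty finite set of nondegenerate KKT-points. We say that $H$ \emph{selects} $S$ if
\begin{itemize}
\item[(S1)] $H>0$ on $S$,
\item[(S2)] $X_H$ is compact and the extended game satisfies MFCQ on $X_H$,
\item[(S3)] $S$ is the set of all KKT-points of the extended game.
\end{itemize}
If $S=\{\bar x\}$, we say that $H$ selects $\bar x$.
\end{definition}

Condition (S2) prevents us from hiding KKT-points by a degenerate description such as $H^3\geq0$. Nash equilibria in $S$ remain Nash equilibria, since the players only lose deviations. So, if $S$ consists of Nash equilibria, it is exactly the set of normalized Nash equilibria of the extended game.

We call a feasible point $x$ of a system of constraints \emph{movable} if there is a vector $v$ with $\omega(x)v<0$ and $Dc(x)v>0$ for every active constraint $c$. By Gordan's theorem, this means that MFCQ holds at $x$ and $x$ is not a KKT-point. A nondegenerate KKT-point $\bar x$ has an open neighborhood in which all other points of $X$ are movable. We call it \emph{isolating}. If $H(\bar x)>0$ and $\{H\geq0\}$ is a compact subset of an isolating neighborhood, then $H$ selects $\bar x$ as soon as all points of $X\cap\{H=0\}$ are movable in the extended game.

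For a locally Lipschitz constraint $H$, we define movability by requiring $\zeta v>0$ for all $\zeta\in\partial H(x)$. For a finite maximum or minimum it suffices to check this for the functions attaining it.

\begin{lemma}[Smoothing]
\label{lem:smooth}
Let $H$ be locally Lipschitz, and let $\{H\geq-\eta\}$ be compact for some $\eta>0$. If all points of $X\cap\{H=0\}$ are movable in the extended game, then the same holds for all sufficiently fine mollifications $H_\delta$ of $H$.
\end{lemma}

\proof
Let $x_\delta\in X$ be zeros of $H_\delta$, with $\delta\to0$. A subsequence converges to a zero $x\in X$ of $H$. The vectors $DH_\delta(x_\delta)$ are averages of gradients of $H$ near $x$, so they accumulate only in $\partial H(x)$. Hence the vector $v$ for $x$ eventually works for $x_\delta$.
\qed

The first obstruction to selection is a known index formula, cf.\ \cite{simsek}. We include the short proof, since we have only MFCQ at our disposal.

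\begin{theorem}[Index obstruction]
\label{thm:index}
Let (C2) hold. If $X$ is compact, has a Slater point, and all KKT-points are nondegenerate, then they are finite in number and their indices add up to $1$. Consequently, in any game with (C2), a point selected by a concave $H$ has index $+1$.
\end{theorem}

\proof
Let $\Pi$ be the projection onto $X$ and $\Phi(z)=F(\Pi z)+z-\Pi z$. Since $\Phi-\mathrm{id}$ is bounded, $\Phi$ has degree $1$ on large balls. Its zeros are the points $\bar x-F(\bar x)$, where $\bar x$ is a KKT-point. For $(x,\lambda)$ near $(\bar x,\bar\lambda)$ with $c_1(x)=\dots=c_m(x)=0$, put $z(x,\lambda)=x-\sum_j\lambda_j\nabla c_j(x)$. Then $\Pi z(x,\lambda)=x$, and so $\Phi(z(x,\lambda))=F(x)-\sum_j\lambda_j\nabla c_j(x)$.

At $(\bar x,\bar\lambda)$, the derivatives of $z$ and $\Phi\circ z$ both have the form $(MV,-C^T)$, where
\[
M=I-\sum_j\bar\lambda_jD^2c_j(\bar x)\quad\text{and}\quad M=DF(\bar x)-\sum_j\bar\lambda_jD^2c_j(\bar x),
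\]
respectively. Multiplication from the left by the invertible matrix $(V,C^T)^T$ makes them block triangular, with diagonal blocks $V^TMV$ and $-CC^T$. The first $M$ is positive definite. Hence $z$ is a local diffeomorphism, and the zero of $\Phi$ is isolated with local degree $\operatorname{sign}\det A$. This gives the formula. For the last claim, apply it to the extended game.
\qed

\begin{example}[Three equilibria, {\cite[Example 3.9]{shikhman}}]
Let $r=(1,1)$,
\[
f^1=-x^1+x^1x^2,\quad f^2=-x^2+\tfrac12x^1x^2,\quad G=(1-x^1-x^2,\;x^1-x^2,\;x^2).
\]
The normalized equilibria are $(1,0)$, $(\frac12,\frac12)$ and $(\frac23,\frac13)$. The first two have $d=0$, and small discs select them by Theorem \ref{thm:ell} below. At the third we have $A=-\frac32$ for $V=(1,-1)^T$. No concave constraint selects it.
\qed
\end{example}

If $\omega$ is exact, a minimizer of the potential on $X_H$ is a KKT-point, so only local minimizers can be selected. In analytic games, Frobenius integrability is enough for this second obstruction. We use Haefliger's theorem \cite{haefliger}: \emph{a real analytic foliation of codimension one has no null-homotopic closed transversal.}

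A piecewise $C^1$ path $\gamma$ is called \emph{descending} if $\omega(\gamma)\gamma'<0$ everywhere, for both one-sided derivatives. Closed paths of this kind are known in demand theory as Ville cycles, see \cite{hr}.

\begin{theorem}[Integrability obstruction]
\label{thm:int}
Let $n\geq3$, let (C2) hold, and let $F$ be real analytic with $\omega\wedge d\omega\equiv0$. Suppose that $H$ selects $\bar x$, and that $H$ is concave or all KKT-points of the original game are nondegenerate. Then $A$ is positive definite.
\end{theorem}

\proof
\emph{Step 1: $A$ is symmetric.} The skew part of $A$ represents, up to a nonzero factor, $d\omega(\bar x)$ on $\ker C$. If $m\geq1$, then $\omega(\bar x)$ is nonzero and vanishes on $\ker C$. So $\omega\wedge d\omega=0$ forces $d\omega(\bar x)=0$ on $\ker C$. If $m=0$, then $F(\bar x)=0$ and $DF(\bar x)$ is invertible. Differentiating $\omega\wedge d\omega=0$ at $\bar x$ gives $\xi\wedge d\omega(\bar x)=0$ for every covector $\xi$. As $n\geq3$, we get $d\omega(\bar x)=0$.

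Assume from now on that $A$ has a negative eigenvalue. We may take $A$ diagonal with entries $\pm1$.

\emph{Step 2: escape from $\bar x$.} Choose coordinates $(u,s)$ centered at $\bar x$ with $s_j=c_j(x)$ and $\partial x/\partial u(0)=V$. Write $\omega=b^Tdu+a^Tds$. For small $\delta$, the set $\{|u|\leq\delta,\ 0\leq s_j\leq\delta\}$ lies in $X_H$, and on it we have $a>0$ and $|b(u,0)-Au|\leq|u|/4$. Let $B=\{|u|<\delta,\ 0\leq s_j<\delta\}$. The set $Y=X_H\setminus B$ is compact and nonempty. We claim that from every point of $X_H\setminus\{\bar x\}$ a descending path in $X_H$ leads to $Y$.

Start in $B\setminus\{\bar x\}$. If $s\neq0$, the segment from $(u,s)$ to $(u,0)$ is descending, and so is the segment to $(u',0)$ for $u'$ close to $u$. We may thus assume $s=0$ and $u\neq0$. Take a unit vector $e$ with $Ae=-e$ and $e^Tu\geq0$, and follow $\dot u=-Au+\frac12|u|e$. Along this path
\[
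b(u,0)^T\dot u\leq\left(-1+\tfrac12+\tfrac38\right)|u|^2<0,\qquad e^T\dot u=e^Tu+\tfrac12|u| .
\]
So the path is descending and reaches $|u|=\delta$. A point of $Y$ is movable. Hence a short descending segment leads from it to $Y$ or to $B\setminus\{\bar x\}$. The claim follows.

\emph{Step 3: a cycle.} We use the covering argument of \cite{bergstrom}. Let $Z\subset X$ be the convex hull of $X_H$. For $y\in Y$, let $O_y$ be the set of points of $Y$ from which a nonconstant descending path in $Z$ leads to $y$. This set is open in $Y$: a short initial piece of the path can be replaced by a descending segment, whose starting point can then be moved. By Step 2, finitely many sets $O_{y_1},\ldots,O_{y_k}$ cover $Y$. Every $y_i$ lies in one of them, so $Z$ contains a closed descending path.

\emph{Step 4: contradiction.} A zero of $F$ in $Z$ is a KKT-point of the original game with zero multipliers. It is nondegenerate: either by assumption, or because $H$ is concave, in which case $Z=X_H$ and the zero is $\bar x$. So no constraint is active there and $DF$ is invertible. Hence $F$ has finitely many zeros in some open convex neighborhood of $Z$. Removing them leaves a simply connected set, since $n\geq3$, on which $\ker\omega$ defines an analytic foliation. Mollifying the path from Step 3 and putting it in general position gives a closed transversal. This contradicts Haefliger's theorem.
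\qed

\section{Selection by ellipsoids}
\label{sec:ell}

We begin with a fact from linear algebra. It is close to Ballantine's work on products of positive definite matrices \cite{ballantine}, and we make no claim of novelty for it.

\begin{lemma}[Congruence]
\label{lem:matrix}
Let $A$ be a real nonsymmetric matrix of order $d$. If $\det A>0$, then $A$ is congruent to a matrix without negative eigenvalues. If $\det A<0$, it is congruent to a matrix with exactly one negative eigenvalue, counted with multiplicity.
\end{lemma}

\proof
View $A$ as a bilinear form. If it is nonsingular on a subspace $L$, then $L'=(A^TL)^\perp$ is a complement of $L$, and $A$ is block triangular with respect to $L\oplus L'$. So the two restrictions can be treated separately. A nonzero skew form is nonzero on a generic subspace of any given dimension $\geq2$, and $L\mapsto L'$ is a diffeomorphism of Grassmannians. Hence, for generic $L$, the restrictions to $L$ and $L'$ are nonsymmetric whenever their order is at least $2$.

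Let $\det A>0$ and $d=2$. It suffices to find a positive definite $P$ with $\det(A+\tau P)>0$ for all $\tau\geq0$, for then $P^{-1/2}AP^{-1/2}$ is as required. Let $A_s$ be the symmetric part of $A$, and let $\pm w\neq0$ be the off-diagonal entries of its skew part. Then $\det(A+\tau P)=\det(A_s+\tau P)+w^2$. If $A_s$ is positive semidefinite, take $P=I$. If it is negative definite, take $P=-A_s$. Otherwise we may assume $A_s=\operatorname{diag}(a,-1)$ with $a\geq0$. For $P=\operatorname{diag}(p,1)$ with small $p>0$ we get
\[
\det(A+\tau P)=\det A+a\tau+p\tau(\tau-1)\geq\det A-p/4>0 .
\]

Let $\det A>0$ and $d\geq3$. If $x^TAx>0$ for some $x$, split off a generic line with this property and use induction. Otherwise $-A+\tau I$ is nonsingular for all $\tau>0$. Then $\det(-A)>0$, so $d$ is even. On a generic plane $L$ the form is nonsymmetric with semidefinite symmetric part, and so has positive determinant. Induction applies to $L$ and $L'$.

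If $\det A<0$, then $A$ has a negative eigenvalue, so $x^TAx<0$ for some $x$. Split off a generic line with this property. The other block has positive determinant, and it is nonsymmetric or of order one.
\qed

The next result needs neither convexity nor higher smoothness.

\begin{theorem}[Ellipsoidal selection]
\label{thm:ell}
Let $\bar x$ be a nondegenerate KKT-point. Let $P$ be a positive definite matrix of order $n$ such that
\begin{equation}
\label{eq:pencil}
A+\tau V^TPV\quad\text{is nonsingular for all }\tau\geq0 .
\end{equation}
Then $H(x)=\eps^2-(x-\bar x)^TP(x-\bar x)$ selects $\bar x$ for all small $\eps>0$. Such a matrix $P$ exists if and only if $A$ is positive definite, or $A$ is nonsymmetric with $\det A>0$.
\end{theorem}

\proof
Suppose that there is a sequence of points $x\in X\setminus\{\bar x\}$ converging to $\bar x$, each of which is not movable for the ellipsoid passing through it. Put $\xi=x-\bar x$. By Gordan's theorem,
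\begin{equation}
\label{eq:fj}
\mu F(x)+\tau P\xi=\sum_{j=1}^m\lambda_j\nabla c_j(x)
\end{equation}
with $\mu,\tau,\lambda_j\geq0$ not all zero and $\lambda_jc_j(x)=0$. Since $C$ has rank $m$, we have $|\lambda|=O(\mu+\tau|\xi|)$. If $\lambda_j>0$, then $c_j(x)=c_j(\bar x)=0$, so $Dc_j(x)\xi=O(|\xi|^2)$. Moreover,
\[
F(x)^T\xi=\sum_j\bar\lambda_jc_j(x)+O(|\xi|^2),\qquad\sum_j\bar\lambda_jc_j(x)\geq0 .
\]
Multiplying (\ref{eq:fj}) by $\xi^T$ therefore gives $\tau=O(\mu+\tau|\xi|)$, that is, $\tau=O(\mu)$. In particular $\mu>0$, and we may take $\mu=1$.

Along a subsequence, $\tau\to\bar\tau\geq0$ and $\lambda\to\bar\lambda>0$. So $c_1,\ldots,c_m$ are eventually all active, and we may assume $\xi/|\xi|\to Vu$ with $u\neq0$. Multiply (\ref{eq:fj}) by $V^T/|\xi|$ and use $(\lambda_j-\bar\lambda_j)V^T\nabla c_j(x)=o(|\xi|)$. In the limit we obtain $(A+\bar\tau V^TPV)u=0$, contrary to (\ref{eq:pencil}).

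For the last claim, note that every positive definite matrix of order $d$ has the form $V^TPV$. Sufficiency then follows from Lemma \ref{lem:matrix}. Conversely, (\ref{eq:pencil}) implies $\det A>0$ by letting $\tau\to\infty$. If $A$ is symmetric, it also implies that $A$ is positive definite, since no eigenvalue of the pencil crosses zero.
\qed

For ordinary Nash equilibria, the freedom to choose the weights removes the exceptional case. The following corollary covers, for instance, regular equilibria of finite games in mixed strategies.

\begin{corollary}[No active shared constraint]
Let (C1) and (C2) hold, and let $\bar x$ be a nondegenerate normalized equilibrium at which no shared constraint is active. If its index is $+1$, then an ellipsoid selects it for all weights outside a proper linear subspace. If its index is $-1$, then no concave constraint selects it for any weights.
\end{corollary}

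\proof
The point $\bar x$ is normalized for all $r$, and $V$ can be taken block diagonal. The reduced Jacobian then has blocks $r^\nu A_{\nu\mu}$, where $A_{\nu\mu}$ does not depend on $r$. So neither nondegeneracy nor the index depends on $r$. If $A_{\nu\mu}\neq0$ for some $\nu\neq\mu$, symmetry imposes the nontrivial linear condition $r^\nu A_{\nu\mu}=r^\mu A_{\mu\nu}^T$ on $r$. Otherwise $A$ is block diagonal, and hence positive definite by (C1) and (C2). Apply Theorems \ref{thm:ell} and \ref{thm:index}.
\qed

\section{Selection in nonintegrable games}
\label{sec:ni}

It remains to treat equilibria with symmetric $A$ and equilibria of index $-1$. We do so under the following assumption, which forces $n\geq3$:
\begin{itemize}
\item[(NI)] all defining functions are smooth, and $\omega\wedge d\omega\neq0$ on a dense subset of $\R^n$.
\end{itemize}
Our plan is to arrange the unwanted KKT-points in circles, and then to remove the circles by nonintegrability. That nonintegrability produces Ville cycles is classical, see \cite{hr}. The removal of zeros is in the spirit of the displacement of non-Lagrangian submanifolds in \cite{ls}. Here we need $C^2$-control in order to preserve convexity.

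\begin{lemma}[Removing circles]
\label{lem:circle}
Let $\Gamma\subset\R^n$ be a smooth embedded circle. Let $\Psi$ be a smooth function which is constant on $\Gamma$, with $d\Psi\neq0$ there. Let $\omega_\eps$ be smooth $1$-forms which converge to $d\Psi$ in $C^\infty$ near $\Gamma$ as $\eps\downarrow0$, and suppose that each $\omega_\eps\wedge d\omega_\eps$ is nonzero on a dense set.
\begin{itemize}
\item[(a)] For small $\eps$ there are smooth circles $\Gamma_\eps$, converging to $\Gamma$ in $C^2$, such that $\omega_\eps$ is nonzero on every tangent of $\Gamma_\eps$.
\item[(b)] Let $M\supset\Gamma$ be a smooth submanifold, and let every point of $\Gamma$ be a critical point of $\Psi|_M$ whose Hessian has a one-dimensional kernel. Then there are smooth diffeomorphisms $\Theta_\eps\to\mathrm{id}$ in $C^2$, supported in any prescribed neighborhood of $\Gamma$, such that the restriction of $\omega_\eps$ to $\Theta_\eps(M)$ has no zero in a neighborhood of $\Gamma$ independent of $\eps$.
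\end{itemize}
\end{lemma}

\proof
(a) The normal bundle of $\Gamma$ in the level set of $\Psi$ is orientable, hence trivial. So there are coordinates $(\theta,z,t)\in\R/2\pi\mathbb{Z}\times\R^{n-2}\times\R$ with $\Gamma=\{z=0,\,t=0\}$ and $dt=d\Psi$. Dividing $\omega_\eps$ by its $dt$-coefficient gives a form $\alpha=dt-\eta$, where $\eta$ has no $dt$-term and tends to zero with $\eps$.

Consider data $(z,\theta_0,t_0)$, where $z(\theta)$ is smooth and periodic and $\|z\|_{C^2}+|t_0|<\eps$. For a small constant $\kappa$, solve
\begin{equation}
\label{eq:ode}
t'=\eta(\theta,z,t)(1,z')+\kappa,\qquad t(\theta_0)=t_0,
\end{equation}
on $[\theta_0,\theta_0+2\pi]$. The curve $\gamma=(\theta,z,t)$ satisfies $\alpha(\gamma')=\kappa$. The $\eta$-term is less than some $\delta_\eps\to0$ in absolute value, so $t$ is strictly increasing for $\kappa=\delta_\eps$ and strictly decreasing for $\kappa=-\delta_\eps$. Hence the curve closes up for some $|\kappa|<\delta_\eps$. It is then smooth, and (\ref{eq:ode}) shows that it tends to $\Gamma$ in $C^2$. It thus suffices to find data for which the curve with $\kappa=0$ does not close up.

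Pick a point $(\theta_0,z_0,t_0)$ very close to $\Gamma$ at which $\alpha\wedge d\alpha\neq0$. There $d\alpha$ is nonzero on $\ker\alpha$. The vectors of $\ker\alpha$ with $(\theta,z)$-components $(1,z_1)$, where $z_1$ is arbitrarily small, span $\ker\alpha$. So one of them is not in the null space of $d\alpha|_{\ker\alpha}$. Take $z(\theta)=z_0+z_1\sin(\theta-\theta_0)$ and $\kappa=0$. Then there is a $\zeta\in\R^{n-2}$ such that the vector field $Z\in\ker\alpha$ with components $(0,\zeta)$ satisfies $d\alpha(\gamma',Z)\neq0$ near $\theta_0$.

Replace $z$ by $z+\beta\chi\zeta$, where $\beta$ is a small parameter and $\chi\geq0$ is a bump function supported in a short interval to the right of $\theta_0$. The variation field of the resulting curves at $\beta=0$ is $\chi Z+w\,\partial_t$, where $w$ is the value of $\alpha$ on it. Since all these curves are tangent to $\ker\alpha$,
\[
w'=d\alpha(\gamma',\partial_t)\,w+\chi\,d\alpha(\gamma',Z),\qquad w(\theta_0)=0 .
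\]
The forcing term is not identically zero and does not change sign, so $w(\theta_0+2\pi)\neq0$. Hence the endpoint moves with $\beta$, and not all of these curves close up.

(b) Write $\Gamma_\eps$ as $\theta\mapsto(\theta,z_\eps(\theta),t_\eps(\theta))$. Define $a_\eps(\theta)\in\R^{n-2}$ by requiring $\partial_{z_i}+a_{\eps,i}\partial_t\in\ker\omega_\eps$ along $\Gamma_\eps$. Then $a_\eps\to0$ in $C^2$. Near $\Gamma$ put
\[
\Theta_\eps(\theta,z,t)=\left(\theta,\;z+z_\eps(\theta),\;t+t_\eps(\theta)+a_\eps(\theta)^Tz\right),
\]
and interpolate to the identity with a fixed cutoff function. The form $\tilde\omega_\eps=\Theta_\eps^*\omega_\eps$ tends to $d\Psi$ in $C^1$. Along $\Gamma$ it vanishes on all $\partial_{z_i}$, but not on $\partial_\theta$.

Consider a slice $M_\theta=M\cap\{\theta=\mathrm{const}\}$. At its point on $\Gamma$, it is tangent to the span of the $\partial_{z_i}$, and $\Psi|_{M_\theta}$ has a nondegenerate critical point. So this point is a zero of $\tilde\omega_\eps|_{M_\theta}$. By $C^1$-convergence it is the only one in a neighborhood whose size is independent of $\eps$ and $\theta$. It is not a zero of $\tilde\omega_\eps|_M$, because $\tilde\omega_\eps(\partial_\theta)\neq0$.
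\qed

The following construction underlies both remaining theorems.

\begin{lemma}[Convex neighborhood]
\label{lem:model}
Let (NI) and (C2) hold, and let $\bar x$ be a nondegenerate KKT-point. There are finitely many smooth concave functions $h_i$, positive at $\bar x$ and defining an arbitrarily small compact set $\{\min_ih_i\geq0\}$, with the following property. In the game extended by all $h_i$, every feasible point other than $\bar x$ is movable, with exactly two exceptions if the index of $\bar x$ is $-1$. The exceptional points are nondegenerate KKT-points at which no original constraint is active. Their reduced Jacobians, in suitable bases, have no eigenvalue in $(-\infty,0]$.
\end{lemma}

\proof
We may leave aside the cases covered by Theorem \ref{thm:ell}. If $A$ is nonsymmetric with $\det A<0$, we use Lemma \ref{lem:matrix} and a scaling to choose $V$ such that $A$ has a single negative eigenvalue, which is simple and less than $-2$. If $A$ is symmetric, we choose $V$ such that $A$ is diagonal with negative entries $-3,-3,-4,-4,\ldots$. The smallest entry then appears only once exactly when the index is $-1$.

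\emph{Step 1: rescaling.} Take $W$ with $CW=I_m$, and introduce $y=(u,s)\in\R^d\times\R^m$ by
\[
x=\bar x+\eps Vu+\eps^2Ws .
\]
This map is affine, so it preserves concavity. Let $\omega_\eps$ be $\eps^{-2}\omega$ in the variable $y$. On bounded sets the constraints inactive at $\bar x$ stay inactive for small $\eps$, and we have the $C^\infty$-limits
\[
\eps^{-2}c_j\to t_j:=s_j+q_j(u),\qquad \omega_\eps\to\omega_0:=(Bu)^Tdu+\bar\lambda^Tds=(Au)^Tdu+\bar\lambda^Tdt .
\]
Here $q_j(u)=\frac12u^TV^TD^2c_j(\bar x)Vu$ is concave and nonpositive, and $B=V^TDF(\bar x)V$. If $A$ is symmetric, then $\omega_0=d\Psi$ with $\Psi=\frac12u^TAu+\bar\lambda^Tt$.

\emph{Step 2: the limit problem.} If $m=0$, we add the constraint $1-|u|^2\geq0$ and let $M$ be the unit sphere. The nonzero KKT-points for $\omega_0$ are the $u\in M$ with $Au=-\tau u$, $\tau>0$. The reduced Jacobian at such a point is the compression of $A+\tau I$ to $u^\perp$. Its spectrum is that of $A+\tau I$ with one zero deleted.

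If $m\geq1$, put
\[
\varphi(u)=\frac{e^{|u|^2/2}-2}{\sum_j\bar\lambda_j},\qquad \sigma_j=\varphi-q_j,\qquad M=\{s=\sigma(u)\}.
\]
The functions $\sigma_j$ are strongly convex and negative at $0$. To $t\geq0$ we add the constraints $s_j\geq\sigma_j(u)$, that is, $t_j\geq\varphi(u)$, and $R^2-|y|^2\geq0$. Since the origin is feasible, every KKT-point satisfies $\omega_0(y)y\leq0$. On the other hand, $s_j\geq t_j\geq\max\{0,\varphi(u)\}$ gives
\[
\omega_0(y)y\geq\tfrac12\bar\lambda^Ts+\tfrac12\big(e^{|u|^2/2}-2\big)+u^TBu,
\]
which is positive for large $|y|$. We fix $R$ so large that it is positive for $|y|\geq R$. The ball then plays no role in the KKT conditions.

In the coordinates $(u,t)$ these conditions give $t_j=\max\{0,\varphi(u)\}$ and $Au=-\tau u$, where $0\leq\tau\leq e^{|u|^2/2}$, with equality on the right if $\varphi(u)>0$. If $\varphi(u)\leq0$, then $\tau\leq2$, so $u=0$ and $y=0$. The nonzero KKT-points are therefore the points of $M$ with $u\neq0$, $Au=-\tau u$ and $\tau=e^{|u|^2/2}$. At these points $t>0$, and the multipliers of the constraints defining $M$ are $\bar\lambda_j>0$. The restriction of $\omega_0$ to $M$ has the coefficient vector $Au+e^{|u|^2/2}u$, with Jacobian $A+\tau I+\tau uu^T$. Its spectrum is that of $A+\tau I$ with one zero replaced by $\tau|u|^2$.

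In both cases, each double negative eigenvalue of $A$ yields a circle of KKT-points which satisfies the assumptions of Lemma \ref{lem:circle}(b). A simple negative eigenvalue yields two KKT-points. Since it is the smallest real eigenvalue of $A$, their reduced Jacobians have no eigenvalue in $(-\infty,0]$.

\emph{Step 3: perturbation.} Apply Lemma \ref{lem:circle}(b) to all circles, with small disjoint supports, and let $\Theta_\eps$ be the composite diffeomorphism. For $m=0$, replace the added constraint by $1-|\Theta_\eps^{-1}(u)|^2\geq0$. For $m\geq1$, the manifold $\Theta_\eps(M)$ is the graph of a map $\sigma^\eps$ with $\sigma^\eps-\sigma\to0$ in $C^2(\R^d)$, and we replace $\sigma$ by $\sigma^\eps$. For small $\eps$ the added constraints remain concave. Written in the variable $x$, they are our functions $h_i$.

The limit system has a Slater point. So MFCQ holds for small $\eps$, and the KKT-points for $\omega_\eps$ accumulate only at those for $\omega_0$, together with their multipliers. Near $y=0$ no added constraint is active, so $\bar x$ is the only KKT-point there by local uniqueness. Near the other limit points, the KKT-points are exactly the zeros of $\omega_\eps$ restricted to $\Theta_\eps(M)$, since the multipliers are positive. There are none near the circles. Near each of the two isolated points there is exactly one by the implicit function theorem, and it inherits the stated open properties.
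\qed

\begin{theorem}[Concave selection]
\label{thm:concave}
Let (NI) and (C2) hold. A nondegenerate KKT-point is selected by a concave constraint if and only if its index is $+1$. In this case $H$ can be chosen smooth, with $\{H\geq0\}$ contained in any prescribed neighborhood of the point.
\end{theorem}

\proof
Necessity is Theorem \ref{thm:index}. For sufficiency, apply Lemma \ref{lem:model} inside an isolating neighborhood, and then Lemma \ref{lem:smooth} to $\min_ih_i$. Mollification preserves concavity.
\qed

If $H$ need not be concave, the two exceptional points of Lemma \ref{lem:model} can be removed as well. We attach to each of them a thin tube which descends into a Ville cycle.

\begin{theorem}[Arbitrary selection]
\label{thm:any}
Let (NI) hold. Then every nonempty finite set $S$ of nondegenerate KKT-points is selected by a smooth constraint.
\end{theorem}

\proof
It suffices to find, for each $\bar x\in S$, a Lipschitz function $H$ with $H(\bar x)>0$ such that $\{H\geq-\eta\}$ is a compact subset of a prescribed isolating neighborhood for some $\eta>0$, and all points of $X\cap\{H=0\}$ are movable. Indeed, we can then take disjoint neighborhoods, form the maximum of these functions, and apply Lemma \ref{lem:smooth}. Functions defined in a chart are truncated below and extended by a negative constant.

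In a chart at $\bar x$ whose last coordinates are $c_1,\ldots,c_m$, the constraints are linear. The proof of Lemma \ref{lem:model} uses only $\omega$ and the constraints near $\bar x$, so it applies in this chart. Put $H_0=\min_ih_i$. If the index is $+1$, take $H=H_0$. Otherwise we perform the following construction at each of the two exceptional points.

\emph{Step 1: coordinates.} Let $y$ be an exceptional point. It is an interior point of $X$. Choose coordinates $(u,w)$ centered at $y$ in which $w_1,\ldots,w_k$ are the active $h_i$, and in which the reduced Jacobian has no eigenvalue in $(-\infty,0]$. Locally $H_0=\min_jw_j$, and $\omega(y)$ is a positive combination of the $dw_j$. Distances and inner products now refer to these coordinates. The proof of Theorem \ref{thm:ell}, with $P=I$, gives:
\begin{itemize}
\item[$(*)$] for small $\rho$, every point with $w\geq0$ and $|(u,w)|=\rho$ is movable for the constraints $w\geq0$ and $\rho-|(u,w)|\geq0$.
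\end{itemize}

\emph{Step 2: the core of the tube.} Let $e=(0,-1,\ldots,-1)$, where the first entry is the $u$-component. Take the segment $[0,e]$ and a small round circle through $e$ in the hyperplane $e+\ker\omega(y)$. Under magnification at $y$, the suitably rescaled forms $\omega$ converge to the constant form $\omega(y)$. By Lemma \ref{lem:circle}(a), we can perturb the circle to a closed descending curve. We then bend the last part of the segment slightly, so that it ends on this curve.

Scaling back, we obtain a descending arc $\Gamma_1$ and a descending circle $\Gamma_2$, both arbitrarily close to $y$. The arc starts at $y$ as a segment in direction $e$. It meets $\Gamma_2$ only at its endpoint $q$, where the two tangents are linearly independent. Apart from $y$, the set $\Gamma=\Gamma_1\cup\Gamma_2$ lies in $\{w<0\}$.

Put $\psi=\rho-\operatorname{dist}(\cdot,\Gamma)$ for small $\rho>0$, and replace $H_0$ by $H=\max\{H_0,\psi\}$. At a point $x\notin\Gamma$, the Clarke gradient of $\psi$ is the convex hull of the unit vectors from $x$ to its nearest points in $\Gamma$.

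\emph{Step 3: the zeros of $H$.} We have $H(y)>0$, and $H=H_0$ near every zero with $\psi<0$. So we need only consider zeros $x$ with $\psi(x)=0$. If $H_0(x)=0$, then $w\geq0$ and $e^Tx\leq0$. For small $\rho$, the only nearest point of $x$ in $\Gamma$ is then $y$, and $x$ is movable by $(*)$.

Now let $H_0(x)<0$. For small $\rho$, each of $\Gamma_1,\Gamma_2$ contains at most one nearest point $p_i$. If $x$ is not movable, Gordan's theorem gives nonnegative numbers $\mu_i$ with sum $1$ such that
\begin{equation}
\label{eq:tube}
\mu_0\,\omega(x)=\sum_i\mu_i\,(p_i-x)^T/\rho .
\end{equation}
Suppose that there is only one nearest point $p$. Let $v$ be the descending unit tangent at $p$, taken along $\Gamma_2$ if $p=q$. Then $(p-x)^Tv\geq0$, with equality unless $p=y$, while $\omega(x)v<0$ for small $\rho$. Thus $\mu_0=0$, which is impossible in (\ref{eq:tube}).

Suppose finally that (\ref{eq:tube}) holds with two nearest points for a sequence $\rho\to0$. Then $|x-q|=O(\rho)$. After magnification at $q$ by $1/\rho$, the curves converge to a ray $\R_+e_1$ and a line $\R e_2$. Here $e_1,e_2$ are independent unit vectors with $\omega(q)e_1>0$ and $\omega(q)e_2\neq0$. Along a subsequence $(x-q)/\rho\to\xi$, and (\ref{eq:tube}) becomes
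\[
\mu_0\,\omega(q)=\mu_1(t_1e_1-\xi)^T+\mu_2(t_2e_2-\xi)^T,\qquad t_1=\max\{\xi^Te_1,0\},\quad t_2=\xi^Te_2 .
\]
Both vectors on the right have length one, so $t_1=|t_2|$. If $t_1=0$, evaluation on $e_2$ gives $\mu_0=0$, and then $\mu_1+\mu_2=0$. If $t_1>0$, evaluation on $e_1$ gives
\[
\mu_0\,\omega(q)e_1=\mu_2\left(t_2\,e_1^Te_2-t_1\right).
\]
The bracket is negative, so $\mu_0=\mu_2=0$, and then $\mu_1=0$. In both cases this contradicts $\sum_i\mu_i=1$.
\qed

An analytic form $\omega\wedge d\omega$ either vanishes identically or is nonzero on a dense set. Theorems \ref{thm:index}, \ref{thm:int}, \ref{thm:ell}, \ref{thm:concave} and \ref{thm:any} therefore combine as follows.

\begin{corollary}[Classification]
\label{cor:main}
Let $n\geq3$, let the defining functions be real analytic and satisfy (C1) and (C2), and let $X$ be compact with a Slater point. Suppose that all normalized Nash equilibria for the weights $r$ are nondegenerate. Their number is odd, say $2k+1$, and the following holds.
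\begin{itemize}
\item[(a)] If $\omega\wedge d\omega\not\equiv0$, then the equilibria which can be selected by a concave constraint are exactly the $k+1$ equilibria of index $+1$. Every nonempty set of equilibria can be selected by a smooth constraint.
\item[(b)] If $\omega\wedge d\omega\equiv0$, then an equilibrium can be selected if and only if its reduced Jacobian is positive definite. In this case every small ball centered at it does so.
\end{itemize}
\end{corollary}

\begin{remark}[Case (a) is the rule]
For $n\geq3$ we can choose a coordinate $x_a$ of some player $\nu$ and two coordinates $x_b,x_c$ which do not belong to $\nu$. Let $x_c$ belong to player $\mu$. Adding $\delta x_ax_b/r^\nu$ to $f^\nu$ and $\delta x_ax_c/r^\mu$ to $f^\mu$ preserves (C1), and adds $\delta(x_b\,dx_a+x_a\,dx_c)$ to $\omega$. The coefficient of $\delta^2$ in the new form $\omega\wedge d\omega$ is $x_a\,dx_c\wedge dx_b\wedge dx_a$. Testing on a countable dense subset of $\{x_a\neq0\}$ shows that any smooth game satisfies (NI) after this perturbation, for all but countably many $\delta$.
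\qed
\end{remark}

\begin{remark}[Budget constraints]
Under (C2), the constraint from Theorem \ref{thm:ell} or \ref{thm:concave} can be replaced by finitely many affine ones which are slack at $\bar x$. Indeed, let polytopes $K_i$ converge to $K=\{H\geq0\}$ in the Hausdorff distance. Since $\bar x\in X\cap\operatorname{int}K$, the sets $X\cap K_i$ converge to $X\cap K$. So the solutions of the variational inequalities on $X\cap K_i$ accumulate only at $\bar x$, and local uniqueness applies.
\qed
\end{remark}

Our last example shows that the constraint has to be shared, that selection depends on the weights, and that it may depend on derivatives of arbitrarily high order.

\begin{example}[Minority game]
Three players choose $x^\nu\in[-1,1]$ and minimize $f^\nu=x^\nu\sum_{\mu\neq\nu}x^\mu$. The origin is a nondegenerate equilibrium with $\det A=2r^1r^2r^3>0$. The game has the potential $\Phi=x^1x^2+x^1x^3+x^2x^3$, which takes negative values near the origin.

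Individual constraints cannot select the origin. A minimizer of $\Phi$ on a box around it is another equilibrium, and it is normalized for all weights. For $r=(1,1,1)$ we have $\omega=d\Phi$, so no shared constraint selects the origin either.

If the weights are not all equal, then $A$ is nonsymmetric and an ellipsoid selects the origin. For $r=(1,1,2)$ we may take
\[
A=\begin{pmatrix}0&1&1\\1&0&1\\2&2&0\end{pmatrix},\qquad
P=\begin{pmatrix}12&13&0\\13&30&5\\0&5&6\end{pmatrix},
\]
since $\det(A+\tau P)=\frac1{12}(1+6\tau)\left(47(6\tau-1)^2+1\right)$. The minimizers of $\Phi$ on the ellipsoid are still Nash equilibria of the extended game, but they are not normalized for these weights.

Finally, return to $r=(1,1,1)$ and add $\delta x^1(x^2)^p$ to $f^1$, where $\delta\neq0$ and $p\geq2$. The matrix $A$ stays symmetric and indefinite, but now
\[
\omega\wedge d\omega=\delta p\,(x^2)^{p-1}(x^1+x^2)\,dx^3\wedge dx^2\wedge dx^1\not\equiv0 .
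\]
By Theorem \ref{thm:concave}, a concave constraint selects the origin, however small $\delta$ and however large $p$ may be.
\qed
\end{example}

\end{document}
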